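\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Derivative-Free Optimization with Adaptive Coordinate Sampling:\\ Optimal Dimension-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function values are needed to reach $\|\nabla f(x)\|_p\le\epsilon$ when $f:\R^n\to\R$ has a Lipschitz gradient and is bounded below. For $p=2$ the answer in high dimension is known to be of order $n\epsilon^{-2}$. For every $p>2$, we show that choosing coordinates by their current importance reduces the dependence on $n$ to one logarithm, with no sparsity or low-rank assumption, and we determine the optimal dependence on $\epsilon$. Up to logarithms, it is $\epsilon^{-2p/(p-2)}$ for $p\le4$ and $\epsilon^{-3-2/(p-2)}$ for $p\ge4$. In particular, making every partial derivative at most $\epsilon$ takes $\widetilde\Theta(\epsilon^{-3})$ values in high dimension, and $\widetilde\Theta(\epsilon^{-2})$ if $f$ is convex. The lower bounds hold for all randomized methods with exact function values. When the cost is measured by a common coordinate-wise Lipschitz constant, we show that for $p\ge 4$ adaptive importance sampling replaces the factor $n$ by $\sqrt n$, up to logarithms, and that no smaller power is possible.
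\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ need not be convex and $n$ is very large. The following standard condition is in force throughout.

\begin{assumption}\label{as:smooth}
For all $x,y$ we have $\|\nabla f(x)-\nabla f(y)\|_2\le M\|x-y\|_2$, and the starting point satisfies $f(x_0)-\inf f\le r_0$.
\end{assumption}

The goal is a point with $\|\nabla f(x)\|_p\le\epsilon$. For $p=\infty$ this is the familiar stopping test that every partial derivative be small. The scale-free measure of accuracy is
\[
T=\frac{Mr_0}{\epsilon^2}.
\]

\noindent\textbf{DFO.} In derivative-free optimization (DFO), a \emph{method} knows the parameters of the problem, asks for exact values of $f$ at points of its choice, and returns a point. It may be adaptive and randomized. Its rules are measurable and defined for every sequence of answers, and it has a fixed budget of values. It \emph{solves} a class of functions if it meets the goal with probability at least $2/3$ on each member.

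For $p=2$, Gaussian random search \cite{NS17} and the stochastic three points method \texttt{STP} \cite{BGR20} use $O(nT)$ values. Xia and Yuan \cite{XY26} recently proved that $\Omega(nT)$ values are necessary when $n\gtrsim T\log T$. Work on removing the factor $n$ has mostly added assumptions, such as sparse or compressible gradients \cite{WDBS18,CMYZ22,QT24} or a Hessian of small trace \cite{YYFL23,PTJ26}.

Bibi et al.\ \cite{Bibi20} introduced importance sampling into this setting. Their method \texttt{STP}$_{\texttt{IS}}$ draws a coordinate from a fixed distribution built from coordinate-wise Lipschitz constants, and they measure the gradient in the $\ell_1$-norm. They name scaling to very high-dimensional control problems as an open problem. Fixed probabilities cannot remove the factor $n$ in any norm, because $f$ may depend only on the coordinate that is drawn least often. This leads to our question: \emph{how much can be gained if the importance of the coordinates is itself measured by function values?}

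\medskip
\noindent\textbf{Notation.} We write $e_i$ for the coordinate vectors and $\nabla_if$ for the partial derivatives. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$ and $\log T$, and ``dimension-free'' is meant in this sense. Constants may depend on $p$. At $p=\infty$, expressions in $p$ are read as limits. We assume $n\ge2$.

\section{Paper Overview and Contributions}

\subsection{Adaptive coordinate directions}
A finite difference along a random sign vector carries a little information about every partial derivative at once. Our methods use such dense probes to find the coordinates that matter, and then move along those coordinates only. Algorithm~\ref{alg:track} keeps this information up to date as the iterate moves. Algorithm~\ref{alg:stp} is a three points method that samples each coordinate according to its squared partial derivative.

\subsection{Complexity bounds}
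Our main result is that, for every $p>2$, the complexity of \eqref{eq:P} in high dimension is $\widetilde\Theta(T^{\alpha(p)})$, where
\begin{equation}\label{eq:alpha}
\alpha(p)=\begin{cases}\dfrac{p}{p-2},&2<p\le4,\\[2ex]
\dfrac32+\dfrac1{p-2},&4\le p\le\infty.\end{cases}
\end{equation}
Table~\ref{tab} lists all the results. The central one is the lower bound for $p>4$ in Theorem~\ref{thm:lower}. It shows that the rate $\epsilon^{-2}$ of gradient descent cannot be reached from function values in high dimension, even at $p=\infty$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\toprule
Class & Classical bound, $p=2$ & This paper, $p>2$ & Theorems\\
\midrule
Non-convex & $O(nT)$ & $\widetilde\Theta(T^{\alpha(p)})$ & \ref{thm:upper}, \ref{thm:lower}\\
Convex & $\widetilde O(n\sqrt T)$ & $\widetilde\Theta(T^{p/(p-2)})$ & \ref{thm:convex}\\
Coordinate-wise smooth & $O\big(\sum_iL_i\,r_0/\epsilon^2\big)$ & $\widetilde O\big((\sum_iL_i^{q/2})^{2/q}r_0/\epsilon^2\big)$ & \ref{thm:stp}, \ref{thm:sqrt}\\
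\bottomrule
\end{tabular}
\caption{Function values needed for $\|\nabla f\|_p\le\epsilon$. Here $T=Mr_0/\epsilon^2$ and $q=\min\{p,4\}$. The lower bounds in the first two rows require $n$ to exceed a power of $T$.}
\label{tab}
\end{table}

\subsection{Earlier work}
Several ingredients of the upper bounds are known. Two-point gradient estimates are accurate in the maximum norm at a cost logarithmic in $n$. Shamir \cite{Sha17} used this for convex problems, and Shao and Albayrak \cite{SA22} for non-convex mirror descent. Estimating differences of gradients is the idea behind SPIDER \cite{FLLZ18}, and reference points at geometric scales are used for matrix-vector products in \cite{CJJS24}. At $p=\infty$, Theorem~\ref{thm:upper} is a combination of these ideas. Finite $p$ also needs a family of thresholds that are consulted at different rates. Algorithm~\ref{alg:stp} implements gradient-based importance sampling \cite{SRJ17} by a form of $\ell_2$-sampling from linear measurements \cite{MW10}.

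Our lower bound uses a chain of gates in the manner of Carmon et al.\ \cite{CDHS20} and an information argument from adaptive sensing \cite{ACD13}. The rate $\epsilon^{-3}$ also occurs for stochastic gradients with mean-squared smoothness \cite{ACDFSW23}. There the oracle supplies fresh noise. Here the oracle is exact, so whatever hides the gradient must be part of one fixed smooth function and must fit within the gap $r_0$. The recent exact-value lower bounds concern the Euclidean gradient norm \cite{XY26,PTJ26} or the convex optimality gap \cite{Dorn26}. We know of no earlier determination of the exponents in \eqref{eq:alpha}.

\section{Non-Convex Case}\label{sec:nonconvex}
All proofs are in the appendix. To describe the method, we rescale $f$ so that $M=1$ and $r_0=T$. Then
\begin{equation}\label{eq:gradnorm}
\|\nabla f(x)\|_2^2\le2T\qquad\text{whenever }f(x)\le f(x_0).
\end{equation}

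\noindent\textbf{Tracking the gradient.} A \emph{tracker for the threshold $b\le1$} returns $\nabla f(x)$ up to an error $b/4$ in each entry. It uses a computable bound $d(z,x)\ge\|\nabla f(z)-\nabla f(x)\|_2$. In this section, $d(z,x)=\|z-x\|_2$.

Let $\ell_h=2^{-h}\sqrt{2T}$, let $H$ be the least integer with $\ell_H\le b/8$, and let $\eta=b/(8(H+1))$. The tracker stores points $z_0,\dots,z_H$ and vectors $v_0,\dots,v_H$. When called at $x$, it finds the least $h$ with $d(z_h,x)>\ell_h$, taking $h=0$ at the first call. If there is such an $h$, it performs a \emph{refresh of depth $h$}:
\begin{itemize}
\item $v_h$ becomes an estimate of $\nabla f(x)-\nabla f(z_{h-1})$, or of $\nabla f(x)$ if $h=0$. The estimate is that of Lemma~\ref{lem:estimate}, with norm bound $2\ell_h$ and error $\eta$.
\item $v_{h+1},\dots,v_H$ become $0$, and $z_h,\dots,z_H$ become $x$.
\end{itemize}
In either case it returns $v_0+\dots+v_H$.

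\begin{algorithm}[t]
\caption{\textbf{Tracked Coordinate Search} (for $4\le p\le\infty$, $M=1$, $r_0=T$)}
\label{alg:track}
\begin{description}
\item[Initialization] Let $J=\lceil(\log_2T)/(p-2)\rceil$. For $b=1,\frac12,\dots,2^{-J}$, create a tracker and put $s_b=\lceil b^{-p}\rceil$. If $p=\infty$, take $J=0$ and $s_1=1$.
\item[For $k=0,1,2,\dots$]\
\begin{enumerate}
\item Call the trackers at $x_k$ in order of decreasing $b$, until one returns a vector $\hat g$ with at least $s_b$ entries of magnitude at least $b$. If none does, output $x_k$.
\item Let $I$ index the $s_b$ entries of $\hat g$ of largest magnitude.
\item Set $x_{k+1}=x_k-\frac b2\sum_{i\in I}\operatorname{sign}(\hat g_i)e_i$.
\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold, with $2<p\le\infty$ and $T\ge2$. Run Algorithm~\ref{alg:track} with index $\max\{p,4\}$ on the rescaling of $f$ given in the appendix. With probability at least $2/3$ it finds $x$ with $\|\nabla f(x)\|_p\le\epsilon$, using
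\[
O\big(T^{\alpha(p)}\,\log n\;\mathrm{polylog}\,T\big)
\]
function values.
\end{theorem}

At $p=\infty$ the exponent arises as follows. By \eqref{eq:gradnorm}, about $T$ values locate all partial derivatives of size one. This information remains useful until the iterate has moved a distance $\sqrt T$. The whole trajectory has length $O(T)$, so the information is bought about $\sqrt T$ times. The next theorem shows that this repeated cost is unavoidable.

\begin{theorem}\label{thm:lower}
For every $2<p\le\infty$ there are $c,T_0>0$ with the following property. Let $T\ge T_0$. Let $n\ge T^{\alpha(p)}$ if $p\le4$, and $n\ge T^{13}$ if $p>4$. Then every method that solves the class of $C^\infty$ functions satisfying Assumption~\ref{as:smooth} needs at least $c\,T^{\alpha(p)}$ function values.
\end{theorem}

For $p>4$ the hard function has about $\sqrt T$ stages. In each stage, a hidden set of large partial derivatives is masked by a dense Gaussian part of the gradient. The Gaussian part has Euclidean norm of the largest order that \eqref{eq:gradnorm} permits, but it is spread too thinly to be used for descent. Finding a constant fraction of the hidden set uncovers a long, gentle slope. Travelling down this slope replaces the mask by an independent one and starts the next stage.

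\section{Convex Case}
For convex $f$, the gradient cannot change much along the trajectory unless $f$ decreases accordingly. This removes the repeated cost.

\begin{theorem}\label{thm:convex}
Let $2<p\le\infty$ and $T\ge2$.
\begin{enumerate}
\item[(a)] The class of convex functions satisfying Assumption~\ref{as:smooth} is solved with $O(T^{p/(p-2)}\log n\;\mathrm{polylog}\,T)$ values. The method is Algorithm~\ref{alg:track} with index $\infty$ and $d(z,x)=\sqrt{28|f(z)-f(x)|}$, applied after rescaling.
\item[(b)] If $T$ is large and $n\ge T^{p/(p-2)}$, every method needs $\Omega(T^{p/(p-2)})$ values, even on quadratics with Hessian $MI$.
\end{enumerate}
\end{theorem}

Thus convexity lowers the exponent exactly when $p>4$. By part (b), strong convexity does not lower it further.

\section{Coordinate-Wise Smooth Case}
We now measure the cost by the constants used in \cite{Bibi20}. The constant $M$ may be arbitrarily large in this section, since it only determines the finite-difference radius $\tau$.

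\begin{assumption}\label{as:coord}
There are $L_1,\dots,L_n>0$ with $f(x+te_i)\le f(x)+t\nabla_if(x)+L_it^2/2$ for all $x$, $t$ and $i$.
\end{assumption}

\begin{algorithm}[t]
\caption{\textbf{Three Points Method with Adaptive Importance Sampling}}
\label{alg:stp}
\begin{description}
\item[Initialization] Choose probabilities $\pi_1,\dots,\pi_n>0$ and $\tau,\eta>0$. Let $\kappa=4\lceil\log_2n\rceil$.
\item[For $k=0,1,2,\dots$]\
\begin{enumerate}
\item Start from the set $\{1,\dots,n\}$. Split the current set into two nearly equal halves. Give each half $A$ the score
\[
\frac1\kappa\sum_{r=1}^\kappa\Big(\frac{|f(x_k+\tau u^r)-f(x_k)|}\tau+\eta\Big)^2,\qquad u^r=\sum_{j\in A}\pm\sqrt{\pi_j/L_j}\;e_j,
\]
with fresh random signs. Keep one half, with probability proportional to its score. Repeat until a single index $i$ remains.
\item Let $\gamma=|f(x_k+\tau e_i)-f(x_k)|/(\tau L_i)$.
\item Let $x_{k+1}$ be the best of $x_k$, $x_k+\gamma e_i$ and $x_k-\gamma e_i$.
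\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:stp}
Let Assumptions~\ref{as:smooth} and \ref{as:coord} hold. Let $1\le p\le\infty$ and $q=\min\{p,4\}$. Choose $\pi_i\propto L_i^{q/2}$, and $\tau,\eta$ as in the appendix. If
\[
K\ge\frac{6r_0}{\epsilon^2}\Big(\sum_{i=1}^nL_i^{q/2}\Big)^{2/q},
\]
then Algorithm~\ref{alg:stp} satisfies $\frac1K\sum_{k<K}\E\|\nabla f(x_k)\|_p^2\le\epsilon^2$. Each iteration uses $O(\log^2n)$ values.
\end{theorem}

\noindent\textbf{Importance sampling.} At $p=1$ the leading constant is $(\sum_i\sqrt{L_i})^2$, as in \cite{Bibi20}. At $p=2$ it is $\sum_iL_i$. Adaptivity continues the scale up to $p=4$, where the constant is $(\sum_iL_i^2)^{1/2}$. For equal constants this is $\sqrt nL$ in place of $nL$. The scale cannot be continued further.

\begin{theorem}\label{thm:sqrt}
There is $c>0$ such that the following holds for large $n$. Let $L_1=\dots=L_n=L$ and $q=\min\{p,4\}$. Put $\epsilon^2=c\,n^{2/p-1}Lr_0$ if $p<4$, and $\epsilon^2=cLr_0$ if $p\ge4$. Then every method that solves the convex functions satisfying Assumptions~\ref{as:smooth} and \ref{as:coord} with $M=nL$ needs $\Omega(n^{2/q}Lr_0/\epsilon^2)$ values.
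\end{theorem}

\section{Conclusion}
The linear dependence of DFO on the dimension disappears as soon as stationarity is measured in an $\ell_p$-norm with $p>2$. For every such $p$ we found the optimal power of $\epsilon$, for convex and for non-convex objectives. The results are theoretical and assume exact values. We have not optimized the logarithms or the dimension $T^{13}$. Theorem~\ref{thm:sqrt} shows that the leading constant of Theorem~\ref{thm:stp} is optimal for equal $L_i$. It does not show that $\sqrt nLr_0/\epsilon^2$ values are needed at every accuracy when $p>4$, and we leave that question open.

\appendix

\section{Preliminaries}
Replacing $f$ by $x\mapsto\mu f(x_0+\lambda x)$ multiplies $M$ and the $L_i$ by $\mu\lambda^2$, the gap by $\mu$, and gradients by $\mu\lambda$. It leaves $T$ unchanged. We use this freely and take $x_0=0$.

For the lower bounds we draw $f$ at random and consider a deterministic method. It suffices to show that, with probability above $1/3$, $f$ lies in the class and the method fails. Averaging over the seed then covers randomized methods.

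\begin{lemma}\label{lem:estimate}
Let $M=1$. Let $v$ be $\nabla f(x)$ or $\nabla f(x)-\nabla f(z)$, and suppose $\|v\|_2\le\ell$. Then $O(1+\ell^2\eta^{-2}\log(n/\delta))$ function values give $\hat v$ with $\|\hat v-v\|_\infty\le\eta$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Draw $B=\lceil8\ell^2\eta^{-2}\ln(2n/\delta)\rceil$ independent uniform vectors $u^r\in\{\pm1\}^n$ and put $\bar v=\frac1B\sum_r\ve v{u^r}u^r$. Then
\[
\bar v_i-v_i=\frac1B\sum_r\sum_{j\ne i}v_ju_j^ru_i^r .
\]
For fixed $i$ the products $u_j^ru_i^r$ are independent signs. By Hoeffding's inequality, $|\bar v_i-v_i|>\eta/2$ has probability at most $2\exp(-B\eta^2/(8\ell^2))\le\delta/n$. Define $\hat v$ by replacing each directional derivative with a forward difference of step $\tau=\eta/(2n)$. Each difference has error at most $\tau n/2$, so $\|\hat v-\bar v\|_\infty\le\eta/2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
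Let $\xi\sim N(0,I_m)$ be observed through at most $k$ adaptively chosen inner products. Let $\Pi$ be the orthogonal projector onto the span of the chosen vectors. Then $\E\|\Pi\xi\|_2^2\le k$, and given the observations, $(I-\Pi)\xi\sim N(0,I-\Pi)$.
\end{lemma}
\begin{proof}
This is standard. Orthonormalize the vectors as they are chosen. By induction, each new coefficient of $\xi$ is $N(0,1)$ given the past, and the remaining component is standard Gaussian on the orthogonal complement.
\end{proof}

The next lemma follows the coordinate-by-coordinate argument of \cite{ACD13}. We also allow the player to test guesses.

\begin{lemma}\label{lem:spikes}
Let $X$ contain each element of $\{1,\dots,m\}$ independently with probability $s/m\le1/2$. Let $w=b\mathbf 1_X+a\xi$, where $a,b>0$ and $\xi\sim N(0,I_m)$ is independent of $X$. In each of at most $k$ rounds, a player chooses a vector $z$ and a set $G$ with $|G|\le D$, and is told $\ve wz$ and $X\cap G$. Then the expected number of elements of $X$ that lie in some chosen set is at most
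\[
s\Big(\frac{2kD}m+\frac ba\sqrt{\frac k{2m}}\Big).
\]
\end{lemma}
\begin{proof}
Let $E_j$ be the event that some chosen set contains $j$, and let $\Pi$ project onto the span of the chosen vectors. Modify the game so that $j$ is never reported as an element of $X$. Let $\Prob^0$ and $\Prob^1$ be the joint laws of $X\setminus\{j\}$ and the modified transcript, given $j\notin X$ and $j\in X$ respectively.

The two games agree until a set containing $j$ has been chosen. Hence $\Prob(E_j\mid j\in X)=\Prob^1(E_j)$. If $j\notin X$ they agree throughout, so $\E^0Y\le2\E Y$ for every $Y\ge0$.

Orthonormalize the chosen vectors to $u^1,u^2,\dots$. Given $X\setminus\{j\}$ and the past, $\ve w{u^r}$ is normal with variance $a^2$ under both laws, and the two means differ by $bu_j^r$. The chain rule gives $\mathrm{KL}(\Prob^0\|\Prob^1)=\frac{b^2}{2a^2}\E^0\Pi_{jj}$. By Pinsker's inequality,
\[
\Prob(E_j\mid j\in X)\le2\Prob(E_j)+\frac ba\sqrt{\E\Pi_{jj}/2}.
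\]
Multiply by $s/m$ and sum over $j$. The claim follows from $\sum_j\Prob(E_j)\le kD$, $\operatorname{tr}\Pi\le k$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $m\le n$ and $f(x)=\frac12\|x\|_2^2-\ve wx$, where $w\sim N(0,I_m/m)$ is supported on the first $m$ coordinates. Let $x$ be the output of a method that uses at most $m/2$ values. With probability $1-o(1)$ as $m\to\infty$, we have $f(0)-\inf f\le1$ and $\|\nabla f(x)\|_p\ge\frac14m^{1/p-1/2}$ for all $p\ge1$.
\end{lemma}
\begin{proof}
The gap is $\|w\|_2^2/2$, which concentrates at $1/2$. Each value gives one inner product with $w$. Let $g$ consist of the first $m$ entries of $\nabla f(x)$, and condition on the observations. By Lemma~\ref{lem:gauss}, $g$ is Gaussian with covariance $(I-\Pi)/m$. A normal variable of variance $\sigma^2$ has expected magnitude at least $3\sigma/4$, so
\[
\E\|g\|_1\ge\frac3{4\sqrt m}\sum_j\sqrt{1-\Pi_{jj}}\ge\frac3{4\sqrt m}\operatorname{tr}(I-\Pi)\ge\frac38\sqrt m .
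\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|g\|_1\le1$. Hence $\|g\|_1\ge\sqrt m/4$ with probability $1-o(1)$. Finally, $\|g\|_p\ge m^{1/p-1}\|g\|_1$.
\end{proof}

\section{Non-Convex Case}

\subsection{Proof of Theorem~\ref{thm:upper}}
First let $p\ge4$, $M=1$ and $r_0=T$. For $p=\infty$ the only threshold is $b=1$, and all its powers are read as $1$. Call a run \emph{correct} for as long as every refresh has error at most $\eta$.

\medskip\noindent\emph{Accuracy and descent.} In a correct run the sum of the $v_h$ telescopes to $\nabla f(z_H)$, up to $(H+1)\eta=b/8$ in each entry. After a call at $x$ we have $d(z_H,x)\le b/8$. So the tracker has error at most $b/4$.

Consequently, for $i\in I$, the derivative $\nabla_if(x_k)$ has the sign of $\hat g_i$ and magnitude at least $3b/4$. Smoothness gives
\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge\tfrac38s_bb^2-\tfrac18s_bb^2=\|x_{k+1}-x_k\|_2^2\ge\tfrac14b^{2-p}\ge\tfrac14 .
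\end{equation}
Thus there are at most $4T$ steps, and their total length is at most $2T$. The tracker for $b$ is called only in the last iteration and in iterations that step at a threshold $b'\le b$. By \eqref{eq:descent}, it is called at most $q_b=4Tb^{p-2}+1$ times.

In a run that is correct so far, the vector estimated in a refresh of depth $h$ has norm at most $2\ell_h$. This follows from \eqref{eq:gradnorm} if $h=0$, and from the minimality of $h$ otherwise. Take $\delta=1/(3(4T+1)(J+1))$ in Lemma~\ref{lem:estimate}. Then the whole run is correct with probability at least $2/3$. We stop any run that exceeds the budget computed below.

\medskip\noindent\emph{The output.} Let $g$ be the gradient at the output. No entry has magnitude $5/4$ or more. For each threshold $b$, at most $b^{-p}$ entries have magnitude $5b/4$ or more. For finite $p$, group the entries by the intervals $[5b/4,5b/2)$, and use \eqref{eq:gradnorm} for those below $\frac54 2^{-J}$. This gives
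\[
\|g\|_p^p\le J(5/2)^p+2T\big(\tfrac542^{-J}\big)^{p-2}\le(J+1)(5/2)^p .
\]
In all cases, $\|g\|_p\le\frac52(J+1)^{1/p}$.

\medskip\noindent\emph{The cost.} Fix $b$. Apart from the first call, a refresh of depth $h$ requires that the iterate has travelled more than $\ell_h$ since $z_h$ was last set. For a given $h$ these pieces of the trajectory are disjoint. So there are at most $\min\{1+2T/\ell_h,\,q_b\}$ such refreshes, each costing $\widetilde O(\ell_h^2/b^2)$ values. Summing over $h$, the tracker costs
\begin{equation}\label{eq:cost}
\widetilde O\Big(Tb^{-2}\big(1+\min\{\sqrt T,\;Tb^{p-2}\}\big)\Big).
\end{equation}
Since $p\ge4$, the function $b^{-2}\min\{\sqrt T,Tb^{p-2}\}$ is largest when $b^{p-2}=T^{-1/2}$, where it equals $T^{1/2+1/(p-2)}$. Also $b^{-2}\le4T^{2/(p-2)}\le4T^{1/2+1/(p-2)}$. So \eqref{eq:cost} is $\widetilde O(T^{\alpha(p)})$. There are $O(\log T)$ trackers, and $n$ enters only through the factor $\log(n/\delta)$.

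\medskip\noindent\emph{Rescaling.} For general $f$ and $p\ge4$, apply the above with the tolerance $\epsilon/(C\log T)$ scaled to $1$. A large constant $C$ absorbs the factor $\frac52(J+1)^{1/p}$.

For $2<p<4$, put $T_4=(2T^{p/2})^{1/(p-2)}$. The case $p=4$ gives $\|g\|_4^2\le Mr_0/T_4$ with $\widetilde O(T_4^2)=\widetilde O(T^{p/(p-2)})$ values. The output also has $\|g\|_2^2\le2Mr_0$. By H\"older's inequality,
\[
\|g\|_p^p\le\|g\|_2^{4-p}\|g\|_4^{2(p-2)}\le2(Mr_0)^{p/2}T_4^{2-p}=\epsilon^p.\eqno\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
For $p\le4$ the claim follows from Theorem~\ref{thm:convex}(b), which is proved independently below. Let $p>4$.

\medskip\noindent\textbf{Step 1: the function.} Fix nondecreasing $C^\infty$ functions $\Psi$ and $\Phi$ as follows.
\begin{itemize}
\item $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Put $A=\max\Psi'\ge2$.
\item $\Phi(u)=u$ on $[-1,1]$, $|\Phi|\le2$, $\Phi'\le1$, and $\Phi'$ has compact support.
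\end{itemize}
Let $P(u)=\int_0^uv\,\Psi(-v)\,dv$. Then $P\ge0$, $P$ vanishes on $[-\frac12,\infty)$, $P''$ is bounded, and
\begin{equation}\label{eq:slope}
P'(u)-\Phi'(u)\le-\max\{1,|u|\}\qquad\text{for }u\le1 .
\end{equation}

Let $S$ be a large integer. Asymptotic notation in this proof refers to $S\to\infty$. Put
\begin{gather*}
s=\lfloor S^{p/(p-2)}\rfloor,\qquad b=(sS)^{-1/2},\qquad k=\lfloor10^{-6}sS\rfloor,\qquad m=s^{12},\\
W=\sqrt{2Sk},\qquad R=6ASW,\qquad\delta=\frac b{8A},\qquad D=\frac{64R^2}{b^2}.
\end{gather*}
Then $S\le s\le S^2$, $1/s\le b\le1/S$, $Sk\le s^3$, $R^2=O(s^5)$ and $D=O(s^7)$.

Choose disjoint blocks of coordinates: $B_0$ of size $Sk$, and $B_t,B_t'$ of size $m$ for $t=1,\dots,S$. Draw a standard Gaussian vector $w_0$ supported on $B_0$. Independently, draw the \emph{data of stage $t$}:
\begin{itemize}
\item a set $X_t$ containing each element of $B_t$ independently with probability $s/m$;
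\item a vector $\xi_t\sim N(0,I_m/m)$ supported on $B_t$;
\item a uniformly random index $j_t\in B_t'$.
\end{itemize}
For $z\in\R^n$ write $y_t=z_{j_t}$, $\psi_t=\Psi(y_t)$, $\psi_0=1$ and $\nu_t=\ve{\xi_t}z$. Let
\[
U_t=\frac4S+b^2\sum_{j\in X_t}\Phi(z_j/b),\qquad
\Gamma_t=\Psi\Big(\frac4s\sum_{j\in X_t}\Psi(z_j/b)\Big).
\]
Define $F=F_1+\dots+F_S$, where
\begin{equation}\label{eq:Ft}
F_t=\underbrace{b^2\sum_{j\in X_t}P(z_j/b)-\psi_{t-1}U_t}_{\text{hidden coordinates}}
+\underbrace{\frac{P(y_t)-\Gamma_t\,(2+\Phi(y_t))}S}_{\text{gentle slope}}
+\underbrace{\psi_{t-1}(1-\psi_t)(2-\Phi(\nu_t))}_{\text{mask}} .
\end{equation}
A point of very large norm could pass all the gates at once. We therefore switch $F$ off far from the origin and put a different hard problem there. With $\vartheta=\Psi(\|z\|_2/(2R))$, set
\[
Q(z)=\tfrac12\|z_{B_0}\|_2^2-\vartheta\ve{w_0}z+\tfrac12\vartheta^2W^2,\qquad
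f(z)=\Big(1-\Psi\Big(\frac{\|z\|_2}{4R}\Big)\Big)F(z)+Q(z).
\]
This is a $C^\infty$ function. Call the draw \emph{regular} if $\|w_0\|_2\le W$ and, for all $t$,
\[
s/2\le|X_t|\le2s,\qquad\|\xi_t\|_2\le2,\qquad\|\xi_t\|_\infty\le\delta .
\]
By the Chernoff bound and Gaussian tail bounds, the draw is regular with probability $1-o(1)$.

\medskip\noindent\textbf{Step 2: a regular draw has gap at most $14$ and $\|\nabla^2f\|\le C_0$, for an absolute constant $C_0$.}
Since $b^2s=1/S$, we have $0\le U_t\le8/S$. The mask is nonnegative, so $F_t\ge-12/S$ and $F\ge-12$. Also $Q\ge0$ and $f(0)=F(0)\le2$. This bounds the gap.

The function $U_t$ has gradient of norm at most $b\sqrt{2s}\le\sqrt2$ and a bounded diagonal Hessian. The sum of the terms $b^2P(z_j/b)$ also has a bounded diagonal Hessian. The argument of the outer $\Psi$ in $\Gamma_t$ has squared gradient norm and Hessian norm $O(1/(sb^2))=O(S)$. So $\Gamma_t/S$ is bounded together with its gradient and Hessian. The same holds for $\psi_t$, $\Phi(y_t)$ and $\Phi(\nu_t)$. By the product rule, $\|\nabla^2F_t\|=O(1)$.

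The function $F_t$ depends only on the blocks $B_{t-1}'$, $B_t$ and $B_t'$. Each coordinate therefore occurs in at most two summands, and $\|\nabla^2F\|=O(1)$. Together with $F\ge-12$ and $F(0)\le2$, this gives $\|\nabla F(0)\|_2=O(1)$. Hence $|F|=O(R^2)$ and $\|\nabla F\|_2=O(R)$ on the ball of radius $4R$. The two radial cutoffs have gradient $O(1/R)$ and Hessian $O(1/R^2)$, and they are constant outside that ball. Since $W\le R$, the product rule gives $\|\nabla^2f\|=O(1)$.

\medskip\noindent\textbf{Step 3: the gradient is large until the last stage is finished.}
We claim that, for a regular draw,
\begin{equation}\label{eq:large}
\|z\|_2\le2R,\quad y_S<1,\quad\max_t|\nu_t|\le\delta
\qquad\Longrightarrow\qquad\|\nabla f(z)\|_p\ge\frac1{4S}.
\end{equation}
At such a point $\nabla f=\nabla F+\nabla Q$. For $j\notin B_0$,
\begin{equation}\label{eq:radial}
|\nabla_jQ|\le(W^2+2RW)\,\frac{A|z_j|}{2R^2}\le\frac{|z_j|}{4S}.
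\end{equation}
Let $t$ be the least index with $y_t<1$, so that $\psi_{t-1}=1$.

Suppose first that fewer than $s/4$ indices $j\in X_t$ have $z_j\ge b$. Then at least $s/4$ have $z_j<b$. For each of these, \eqref{eq:slope} and $\nabla_j\Gamma_t\ge0$ give
\[
\nabla_jF\le-\max\{b,|z_j|\}+\|\xi_t\|_\infty .
\]
With \eqref{eq:radial} we get $\nabla_jf\le-b/2$. Since $bs^{1/p}=S^{-1/2}s^{1/p-1/2}\ge1/S$, it follows that $\|\nabla f\|_p\ge\frac b2(s/4)^{1/p}\ge1/(4S)$.

Otherwise $\Gamma_t=1$, and
\[
\nabla_{j_t}F=\frac{P'(y_t)-\Phi'(y_t)}S+\Psi'(y_t)\Big[-(2-\nu_t)-U_{t+1}+(1-\psi_{t+1})(2-\nu_{t+1})\Big],
\]
where the terms with index $t+1$ are absent if $t=S$. The bracket is at most $2\delta$, because the constant parts of two consecutive masks cancel. Also $2A\delta=b/4\le1/(4S)$. By \eqref{eq:slope} and \eqref{eq:radial}, $\nabla_{j_t}f\le-1/(2S)$. This proves \eqref{eq:large}.

\medskip\noindent\textbf{Step 4: distant outputs fail.}
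Fix a deterministic method that uses $N\le Sk/2-1$ values. Count its output as query $N+1$, and let it query $0$ from then on.

Given the data of all stages, $f(z)$ depends on $w_0$ only through $\ve{w_0}z$. By Lemma~\ref{lem:gauss}, the squared distance from $w_0$ to the span of the $B_0$-parts of the first $N+1$ queries is conditionally chi-squared with at least $Sk/2$ degrees of freedom. It is at least $Sk/4$ with probability $1-o(1)$.

If the output has $\|z\|_2\ge2R$, the $B_0$-part of $\nabla f(z)$ equals $\lambda z_{B_0}-w_0$ for some scalar $\lambda$. On the event just described, $\|\nabla f(z)\|_p\ge\|\nabla f(z)\|_\infty\ge1/2$.

\medskip\noindent\textbf{Step 5: a simulated run.}
Let $G(z)=\{j:|z_j|\ge b/2\}$ if $\|z\|_2<4R$, and $G(z)=\emptyset$ otherwise. Then $|G(z)|\le D$.

We run the method against simulated answers, in phases $t=1,\dots,S$. An element of $X_t$ is \emph{found} once it lies in $G(z)$ for a query $z$ of phase $t$. A query is the last one of phase $t$ if it is the $k$th query of the phase, or if it brings the number of found elements above $s/8$. In phase $t$, the answer is computed from the formula for $f$ with $F$ replaced by $F_1+\dots+F_{t-1}+\widetilde F_t$. Here $\widetilde F_t=F_t$ for the last query of the phase, and for the others
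\[
\widetilde F_t=b^2\sum_{j\in X_t}P(z_j/b)-\psi_{t-1}(U_t+\nu_t-2).
\]

Put $w_t=b\mathbf 1_{X_t}+\xi_t$. If $\|z\|_2\ge4R$, the answer does not involve $F$. If $\|z\|_2<4R$, then $P(z_j/b)=0$ for $j\notin G(z)$, and
\[
U_t+\nu_t=\frac4S+\ve{w_t}z+\sum_{j\in X_t\cap G(z)}\big(b^2\Phi(z_j/b)-bz_j\big).
\]
Condition on $w_0$ and the data of the stages before $t$. This fixes the run up to the start of phase $t$. Every answer in phase $t$ except the last is then determined by $z$, $\ve{w_t}z$ and $X_t\cap G(z)$. So the queries of phase $t$ form a play of the game of Lemma~\ref{lem:spikes} with $a=m^{-1/2}$. For large $S$, the expected number of found elements is at most
\[
s\big(2kD/m+b\sqrt{k/2}\big)\le s/1000 .
\]
By Markov's inequality, phase $t$ has fewer than $k$ queries with probability at most $1/100$. By Markov's inequality again, with probability at least $0.98$ at least half of the phases have $k$ queries. In that case the simulated run contains query $N+1$.

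\medskip\noindent\textbf{Step 6: the simulation is faithful.}
Two further events hold in the simulated run with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] \emph{For every $t$ and every query $z$ of phase $t$, the set $G(z)$ contains no $j_r$ with $r\ge t$ and no element of $X_r$ with $r>t$.} The queries of phase $t$ are independent of these variables. So the failure probability is at most $Sk\cdot Ds/m=O(1/s)$.
\item[(ii)] \emph{Every query with $\|z\|_2<4R$ has $|\nu_r|\le\delta$ for all $r$.} Given all other variables, the answers depend on $\xi_r$ only through the numbers $\ve{\xi_r}z$. Let $\Pi_r$ project onto the span of the $B_r$-parts of the queries. Then $|\nu_r|\le4R\|\Pi_r\xi_r\|_2$, and $\E\|\Pi_r\xi_r\|_2^2\le Sk/m$ by Lemma~\ref{lem:gauss}. So the failure probability is at most $16R^2S^2k/(\delta^2m)=O(1/s)$.
\end{enumerate}
Assume both, and take a query of phase $t$ with $\|z\|_2<4R$. By (i), $F_r(z)=0$ for $r>t$, and $\psi_t=P(y_t)=0$. If the query is not the last of its phase, then at most $s/8$ elements of $X_t$ have $z_j\ge b/2$, so $\Gamma_t=0$. By (ii), $\Phi(\nu_t)=\nu_t$. Comparing with \eqref{eq:Ft} gives $\widetilde F_t(z)=F_t(z)$. All simulated answers are therefore true values of $f$, and the simulated run is the real one.

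\medskip\noindent\textbf{Step 7: conclusion.}
With probability at least $0.98-o(1)$, the draw is regular and the events of Steps 4--6 all hold. If the output has $\|z\|_2\ge2R$, Step 4 applies. Otherwise (i) gives $y_S<1$, (ii) gives $\max_r|\nu_r|\le\delta$, and \eqref{eq:large} applies. In both cases $\|\nabla f(z)\|_p\ge1/(4S)$.

Rescale $f$ to have smoothness constant $M$ and gap at most $r_0$. Gradients are multiplied by $\sqrt{Mr_0/(14C_0)}$. So the method fails if $S=\lfloor c_1\sqrt T\rfloor$ for a small absolute constant $c_1$. The construction uses $Sk+2Sm\le T^{13}$ coordinates. Every method that solves the class must therefore have
\[
N>Sk/2-1=\Omega(sS^2)=\Omega\big(T^{3/2+1/(p-2)}\big).\eqno\qed
\]

\section{Convex Case}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(a) Let $M=1$ and $r_0=T$, and write $g_k=\nabla f(x_k)$. We show by induction on $l$ that $d(x_k,x_l)$ is a valid bound for all $k<l$ in a correct run. We may assume that the tracker had error at most $1/4$ at $x_0,\dots,x_{l-1}$.

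At each such $x_k$, the chosen coordinate $i$ has $|\nabla_if(x_k)|\ge3/4$, and $\|g_k\|_\infty\le|\nabla_if(x_k)|+\frac12\le\frac53|\nabla_if(x_k)|$. Hence
\[
f(x_k)-f(x_{k+1})\ge\tfrac12|\nabla_if(x_k)|-\tfrac18\ge\tfrac13|\nabla_if(x_k)|\ge\tfrac15\|g_k\|_\infty .
\]
Put $\Delta=f(x_k)-f(x_l)$, and let $r$ minimize $\|g_r\|_\infty$ over $k\le r<l$. Then $(l-k)\|g_r\|_\infty\le5\Delta$. For $j\in\{k,l\}$ we have $\|x_j-x_r\|_1\le(l-k)/2$. The standard inequality for convex functions with $1$-Lipschitz gradient gives
\[
\tfrac12\|g_j-g_r\|_2^2\le f(x_j)-f(x_r)-\ve{g_r}{x_j-x_r}\le\Delta+\tfrac52\Delta .
\]
So $\|g_k-g_l\|_2\le2\sqrt{7\Delta}=d(x_k,x_l)$, which completes the induction.

The proof of Theorem~\ref{thm:upper} now applies, with a better count of refreshes. Apart from the first call, a refresh of depth $h$ requires that $f$ has decreased by more than $\ell_h^2/28$ since $z_h$ was set. So there are at most $1+28T/\ell_h^2$ of them, each costing $\widetilde O(\ell_h^2)$ values. The total is $\widetilde O(T)$, and the output has $\|g\|_\infty\le5/4$. After rescaling, this proves the case $p=\infty$.

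For finite $p$, use that case with tolerance $\epsilon(2T)^{-1/(p-2)}$. The cost is $\widetilde O(T^{p/(p-2)})$. Since $\|g\|_2^2\le2Mr_0=2T\epsilon^2$, we get $\|g\|_p^p\le\|g\|_\infty^{p-2}\|g\|_2^2\le\epsilon^p$.

(b) Apply Lemma~\ref{lem:dense} with $m=\lfloor(T/25)^{p/(p-2)}\rfloor$. Then $\frac14m^{1/p-1/2}>T^{-1/2}$, and rescaling gives the claim.
\end{proof}

\section{Coordinate-Wise Smooth Case}
\begin{proof}[Proof of Theorem~\ref{thm:stp}]
Let $\pi_{\min}=\min_i\pi_i$, and choose
\[
\eta^2=\frac{\pi_{\min}r_0}{30\kappa^2K},\qquad\tau=\frac{2\eta}M\min_i\min\{L_i,\sqrt{L_i}\}.
\]
Condition on $x_k$. Put $h_i=\nabla_if(x_k)/\sqrt{L_i}$ and $\omega(A)=\sum_{i\in A}\pi_ih_i^2$. We may assume $h\ne0$, since $f$ never increases. Each finite difference in Step 1 has error at most $\eta$, and in Step 2 we have $\big|\sqrt{L_i}\,\gamma-|h_i|\big|\le\eta$.

Fix $i$ with $\sqrt{\pi_i}|h_i|\ge2\kappa\eta$, and consider a split into halves $A\ni i$ and $B$. Write $a=\omega(A)$ and $b=\omega(B)$. The score of $A$ is at least $Z=\frac1\kappa\sum_r\ve{\nabla f(x_k)}{u^r}^2$, which satisfies $\E Z=a$ and $\E Z^2\le(1+2/\kappa)a^2$. The score $Y>0$ of $B$ is independent of $Z$, and
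\[
\E Y\le(\sqrt b+2\eta)^2\le(\sqrt b+\sqrt a/\kappa)^2\le b+2(a+b)/\kappa .
\]
By the Cauchy--Schwarz inequality, $A$ is kept with probability at least
\[
\E\frac Z{Z+Y}\ge\frac{(\E Z)^2}{\E[Z(Z+Y)]}\ge\frac a{(a+b)(1+4/\kappa)} .
\]
There are at most $\kappa/4$ splits, and the ratios $a/(a+b)$ telescope. So $i$ is selected with probability at least $e^{-1}\pi_ih_i^2/\sum_j\pi_jh_j^2$.

By Assumption~\ref{as:coord}, selecting $i$ decreases $f$ by at least $(h_i^2-\eta^2)/2$. The indices excluded above have $h_i^2<4\kappa^2\eta^2/\pi_{\min}$. Therefore
\[
f(x_k)-\E[f(x_{k+1})\mid x_k]\ge\frac1{2e}\,\frac{\sum_i\pi_ih_i^4}{\sum_i\pi_ih_i^2}-\frac{3\kappa^2\eta^2}{\pi_{\min}} .
\]
The last term equals $r_0/(10K)$. By Jensen's inequality and the choice of $\pi$,
\[
\frac{\sum_i\pi_ih_i^4}{\sum_i\pi_ih_i^2}\ge\Big(\sum_i\pi_ih_i^4\Big)^{1/2}\ge\Big(\sum_i\pi_i|h_i|^q\Big)^{2/q}=\frac{\|\nabla f(x_k)\|_q^2}{(\sum_iL_i^{q/2})^{2/q}} .
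\]
Take expectations and sum over $k<K$. The claim follows from $\|\cdot\|_p\le\|\cdot\|_q$ and $2e\cdot1.1<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
For $p<4$, Lemma~\ref{lem:dense} with $m=n$ shows that more than $n/2$ values are needed, which is the claim. For $p\ge4$ it suffices to show that $\Omega(\sqrt n)$ values are needed at $p=\infty$.

Draw $w=\mathbf 1_X+a\xi$ as in Lemma~\ref{lem:spikes}, with $m=n$, $s=400$, $b=1$ and $a=n^{-1/4}$. Let $\rho(u)=40(\sqrt{1+u^2}-1)$. Fix a smooth convex function $\phi$ that is constant on $(-\infty,-41]$ and equals the identity on $[-40,\infty)$. Define
\[
v(x)=\sum_j\rho(x_j)-\ve wx,\qquad f(x)=\phi(v(x)).
\]
This function is convex and has gap at most $41$. If $\|w\|_\infty\le2$, the diagonal entries of its Hessian are bounded by an absolute constant $C$, so the Hessian has norm at most $Cn$.

Let the method use fewer than $k=\lfloor10^{-6}\sqrt n\rfloor$ values, and count its output $x$ as a query. Each value is determined by one inner product with $w$. Let $\Pi$ project onto the span of the queries. By Chebyshev's inequality, Gaussian tail bounds and Lemma~\ref{lem:gauss}, the event
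\[
200\le|X|\le800,\qquad\|a\xi\|_\infty\le\tfrac14,\qquad\|a\Pi\xi\|_2\le1
\]
has probability at least $0.98$ for large $n$.

On this event $\hat w=\mathbf 1_X+a\Pi\xi$ satisfies $\|\hat w\|_2\le40$ and $\ve wx=\ve{\hat w}x$. Since $\rho(u)-yu\ge-y^2/40$ for $|y|\le40$, we get $v(x)\ge-40$. Hence $\nabla_jf(x)=\rho'(x_j)-w_j$. If $\|\nabla f(x)\|_\infty\le1/5$, then $\rho'(x_j)>1/2$ exactly for $j\in X$. The indices of the $800$ largest entries of $x$ then include all of $X$.

By Lemma~\ref{lem:spikes} with $D=800$ and Markov's inequality, those indices include $200$ elements of $X$ with probability at most $0.01$ for large $n$. So the method fails with probability at least $0.97$, and rescaling completes the proof.
\end{proof}

\end{document}
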